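\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Ob}{\mathcal O}
\newcommand{\Nul}{\mathcal N}
\DeclareMathOperator{\rank}{rank}

\title{A Counting Proof of the Finite-Horizon Memory Theorem\\
for Periodic Upwind Finite-Volume Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider first-order upwind advection with forward Euler time stepping and
Courant number in $(0,1]$, on a uniform periodic grid of $P\ge2$ parent cells
with $r\ge2$ children each. Polemitis, Christakis, and Drikakis proved that
the history of parent averages through step $L$ has rank $P+(P-1)q$, where
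$q=\min\{L,r-1\}$. They also found the least memory, beyond the initial
averages, with which a continuous encoder on a nonempty open set determines
this history. It is $(P-1)q$ coordinates for a centralized encoder, attained
by a flux-divergence queue, and $q$ per parent for local encoders on a product
set. We give a shorter proof of the whole theorem. The states invisible
through step $r-1$ are those whose sliding sums of length $r$ vanish. One row
count then gives the rank at every horizon, and translation symmetry gives the
local bound. The proof needs no determinant, no analysis of individual child
layers, and no recurrence in time.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a finite-volume scheme, the mass of a group of cells changes only by the
fluxes across its boundary \cite{LeVeque,BergerColella}. Those fluxes depend
on how the mass is arranged inside the group. To predict coarse averages one
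must therefore store additional information, and it is natural to ask how
much.

Some fine detail never has to be stored. Take periodic upwind advection with
two children per parent. If every parent carries the profile $(1,-1)$, then
inflow and outflow balance forever, and all parent averages remain zero. If
one parent carries $(1,-1)$ and the others carry $(0,0)$, the averages change
in the first step.

Polemitis, Christakis, and Drikakis \cite[Theorem~1]{PCD} determined the
required memory for $P$ parents, $r$ children per parent, and every horizon
$L$. Their proof follows the child layers as they reach the parent
interfaces. As a corollary, they show that the permanently invisible states
are the zero-mean profiles repeated in every parent.

We reverse this order. The invisible states can be found directly, and they
form a space of dimension $r-1$. By conservation, the history through step
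$r-1$ is described by $P$ initial averages and $P-1$ numbers per step. Since
\begin{equation}\label{eq:count}
  Pr-(r-1)=P+(P-1)(r-1),
\end{equation}
none of these numbers is redundant. This settles all shorter horizons at once.

\subsection{Contributions}

The theorem and the attaining queues are due to \cite{PCD}. The contribution
of this paper is the proof, which differs from the original in three places.

\begin{enumerate}
\item The rank formula follows from \eqref{eq:count}. This replaces the
layer-by-layer upper bound and the construction of a nonsingular minor.

\item The local lower bound follows from the centralized dimension count on
dividing by $P-1$. This replaces an explicit family of perturbations and the
verification that the history separates its members.

\item Attainment at every horizon follows from an equality of kernels. This
replaces a binomial recurrence of order $r$.
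\end{enumerate}

As a by-product, the rank formula, both lower bounds, and centralized
attainment extend to conservative circulant schemes with distinct eigenvalues
on the same grid, such as Lax--Wendroff.

\subsection{Relation to earlier work}

We know of no earlier proof of the theorem other than that in \cite{PCD}. The
companion paper \cite{PCD2} concerns one-step closure and refers to \cite{PCD}
for recursive memory.

Four ingredients are shared with \cite{PCD}: flux telescoping, the passage
from powers of the upwind matrix to powers of the shift, the invisibility of
repeated zero-mean profiles, and the deduction of encoder bounds from
invariance of domain. Each is proved below. Brouwer's theorem on invariance of
domain is the only result we quote beyond elementary linear algebra.

Counting independent rows of an observability matrix and factoring out its
kernel are classical devices of linear systems theory \cite{HoKalman,Kailath}.
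Recovery of a state from subsampled iterates of a convolution is studied as
dynamical sampling. The Fourier--Vandermonde argument in
Section~\ref{sec:other} is adapted from work of Aldroubi, Davis, and Krishtal
\cite{ADK} on that problem. It is not used for the main theorem.

\paragraph{Organization.}
Section~\ref{sec:hierarchy} fixes the notation and records the flux balance.
Section~\ref{sec:memory} proves the theorem. Section~\ref{sec:other} treats
other schemes. Section~\ref{sec:discussion} compares the two proofs and states
the limitations, and Section~\ref{sec:conclusions} concludes.

\section{Periodic upwind hierarchy and flux closure}\label{sec:hierarchy}

Fix $P\ge2$, $r\ge2$, and $0<\lambda\le1$, and put $N=Pr$. A fine state is a
vector $x=(x_i)\in\R^N$. Fine indices are read modulo $N$ and parent indices
modulo $P$. Parent $K$ holds the block
$x^{(K)}=(x_{Kr},\ldots,x_{Kr+r-1})$; the entry $x_{Kr+j}$ is written
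$x_{K,j}$ in \cite{PCD}. The restriction, the shift, and the upwind step are
\[
  (Rx)_K=\frac1r\sum_{j=0}^{r-1}x_{Kr+j},
  \qquad
  (Sx)_i=x_{i-1},
  \qquad
  A=(1-\lambda)I+\lambda S .
\]
The history of parent averages through step $L$ is
\[
  \Ob_Lx=(Rx,\,RAx,\,\ldots,\,RA^Lx).
\]

The outflow of parent $K$ at step $t$ and the corresponding divergence are
\[
  \Phi_{K,t}=\lambda(A^tx)_{Kr+r-1},
  \qquad
  (B\Phi_t)_K=\Phi_{K,t}-\Phi_{K-1,t}.
\]
Let $J:\R^P\to\R^{P-1}$ omit one fixed coordinate. For $n\ge0$, define a
matrix $Z_n$ with $P+(P-1)n$ rows by
\[
  Z_nx=(Rx,\,JB\Phi_0,\,\ldots,\,JB\Phi_{n-1}).
\]

\begin{proposition}[Flux closure]\label{prop:flux}
For every $n\ge0$, $\ker Z_n=\ker\Ob_n$.
\end{proposition}

\begin{proof}
Summing $(Au)_i-u_i=-\lambda(u_i-u_{i-1})$ over each parent, with $u=A^tx$,
gives
\[
  RA^{t+1}x-RA^tx=-\frac1r B\Phi_t .
\]
The entries of $B\Phi_t$ sum to zero, so $B\Phi_t=0$ if and only if
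$JB\Phi_t=0$. Thus $Z_nx=0$ and $\Ob_nx=0$ both say that the parent averages
start at zero and do not change for $n$ steps.
\end{proof}

\section{Exact finite-horizon memory}\label{sec:memory}

Let $\Omega\subset\R^N$ be nonempty and open. An \emph{encoder} is a
continuous map $M:\Omega\to\R^d$. We call it \emph{sufficient} at horizon $L$
if some function $G$ satisfies
\[
  \Ob_Lx=G(Rx,M(x))\qquad\text{for all }x\in\Omega .
\]
No regularity is assumed of the decoder $G$. The encoder is
\emph{product-local} if $\Omega=\Omega_0\times\cdots\times\Omega_{P-1}$, with
each $\Omega_K\subset\R^r$ open, and
\[
  M(x)=\bigl(M_0(x^{(0)}),\ldots,M_{P-1}(x^{(P-1)})\bigr),
  \qquad M_K:\Omega_K\to\R^{m_K}\ \text{continuous}.
\]

Two lemmas precede the theorem. The first is a standard consequence of
invariance of domain: a continuous injection from an open subset of $\R^k$
into $\R^k$ has open image \cite{Brouwer}, \cite[Theorem~2B.3]{Hatcher}. In
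particular, no nonempty open subset of $\R^k$ injects continuously into $\R^d$
with $d<k$, since $\R^d\times\{0\}$ has empty interior in $\R^k$.

\begin{lemma}[Dimension bound]\label{lem:dim}
Let $H$ be a linear map on a finite-dimensional real space $U$, and let $f$ be
a continuous map from a neighborhood of $0$ in $U$ to $\R^d$. If $f(u)=f(u')$
implies $Hu=Hu'$, then $d\ge\dim H(U)$.
\end{lemma}

\begin{proof}
Let $V$ be a complement of $\ker H$ in $U$. Then $H$ is injective on $V$, so
$f$ is injective near $0$ in $V$. Hence $d\ge\dim V=\dim H(U)$.
\end{proof}

The second lemma concerns the space of repeated zero-mean profiles,
\[
  \Nul=\{x\in\R^N:\ x_{i+r}=x_i\text{ for all }i,\quad
  x_0+\cdots+x_{r-1}=0\},
  \qquad \dim\Nul=r-1 .
\]

\begin{lemma}[Sliding sums]\label{lem:window}
For every $L\ge r-1$, $\ker\Ob_L=\Nul$.
\end{lemma}

\begin{proof}
The space $\Nul$ is annihilated by $R$ and preserved by $S$, hence by $A$. So
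$\Nul\subset\ker\Ob_L$.

Conversely, let $\Ob_Lx=0$. Since $S^t=\lambda^{-t}(A-(1-\lambda)I)^t$ is a
polynomial of degree $t$ in $A$, we have $RS^tx=0$ for $0\le t\le r-1$. This
says that
\[
  x_i+x_{i+1}+\cdots+x_{i+r-1}=0
\]
for all $i=Kr-t$ with $0\le t\le r-1$, that is, for every $i$. Subtracting
consecutive sums gives $x_{i+r}=x_i$. Thus $x\in\Nul$.
\end{proof}

\begin{theorem}[Finite-horizon upwind memory \cite{PCD}]\label{thm:main}
Let $P\ge2$, $r\ge2$, $0<\lambda\le1$, and $L\ge0$, and set
$q=\min\{L,r-1\}$. At horizon $L$ the following hold.
\begin{enumerate}
\item[\textup{(a)}] $\rank\Ob_L=P+(P-1)q$.
\item[\textup{(b)}] Every sufficient encoder has $d\ge(P-1)q$.
\item[\textup{(c)}] Every sufficient product-local encoder has $m_K\ge q$ for
each $K$.
\item[\textup{(d)}] The anchored flux-divergence queue
$(JB\Phi_0,\ldots,JB\Phi_{q-1})\in\R^{(P-1)q}$ is sufficient, and so attains
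\textup{(b)}.
\item[\textup{(e)}] The outflow queues
$M_K=(\Phi_{K,0},\ldots,\Phi_{K,q-1})\in\R^q$ form a sufficient product-local
encoder, and so attain \textup{(c)}.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:window} and Proposition~\ref{prop:flux} give, for every $L$,
\begin{equation}\label{eq:kernels}
  \Nul=\ker Z_{r-1}\subset\ker Z_q=\ker\Ob_q=\ker\Ob_L .
\end{equation}

(a) The matrix $Z_{r-1}$ has rank $Pr-(r-1)$. By \eqref{eq:count} this is its
number of rows, so its rows are independent. The first $P+(P-1)q$ of them form
$Z_q$, and $\rank\Ob_L=\rank Z_q$ by \eqref{eq:kernels}.

(b) Let $U=\ker R$. Since $\ker\Ob_L\subset U$ and $\rank R=P$,
\[
  \dim\Ob_L(U)=\rank\Ob_L-P=(P-1)q .
\]
Fix $\bar x\in\Omega$. For small $u\in U$, the states $\bar x+u$ lie in
$\Omega$ and share their parent averages, so $M(\bar x+u)$ determines
$\Ob_Lu$. Lemma~\ref{lem:dim} gives $d\ge(P-1)q$.

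(c) Let $U_K$ consist of the vectors in $U$ that vanish outside parent $K$.
From any $u\in U$, subtract the element of $\Nul$ that agrees with $u$ on
parent $0$. The difference lies in $U_1+\cdots+U_{P-1}$ and, by
\eqref{eq:kernels}, has the same history as $u$. Therefore
\[
  \Ob_L(U)=\Ob_L(U_1)+\cdots+\Ob_L(U_{P-1}).
\]
Translation by one parent maps $U_K$ onto $U_{K+1}$. It commutes with $A$, so
it only permutes the entries of a history. Hence all $P$ spaces $\Ob_L(U_K)$
have the same dimension. This dimension is at least $q$, because $P-1$ of them
span a space of dimension $(P-1)q$. For small $u\in U_K$, the only decoder
input that varies with $u$ is $M_K(\bar x^{(K)}+u^{(K)})$, which therefore
determines $\Ob_Lu$. Lemma~\ref{lem:dim} gives $m_K\ge q$.

(d) By \eqref{eq:kernels}, $Z_qx=Z_qx'$ implies $\Ob_Lx=\Ob_Lx'$. So the
history is a function of $Z_qx$, which consists of $Rx$ and the anchored
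queue.

(e) For $t<q$, the flux $\Phi_{K,t}$ involves only the last $t+1$ children of
parent $K$. The outflow queues are thus product-local, and they determine the
queue in (d).
\end{proof}

The sharp delay and the minimal autonomous state of
\cite[Corollaries~2, 4, and~5]{PCD} also follow without a recurrence.

\begin{corollary}[Sharp delay and minimal autonomous state]\label{cor:state}
\leavevmode
\begin{enumerate}
\item[\textup{(i)}] For each $0\le m\le r-2$, some two states have histories
that first differ at step $m+1$. Histories that agree through step $r-1$ agree
forever.
\item[\textup{(ii)}] There is a matrix $F$ with $Z_{r-1}A=FZ_{r-1}$. Thus
$Z_{r-1}x$ is an autonomous state with $Pr-r+1$ coordinates.
\item[\textup{(iii)}] If a continuous map $E:\Omega\to\R^d$ by itself
determines $RA^tx$ for all $t\ge0$, then $d\ge Pr-r+1$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}(a), the nested spaces $\ker\Ob_L$ shrink strictly
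until $L=r-1$ and are constant afterwards. This is (i). The kernel $\Nul$ of
$Z_{r-1}$ is $A$-invariant, so $Z_{r-1}A$ factors through $Z_{r-1}$, which is
(ii). For (iii), fix $\bar x\in\Omega$ and apply Lemma~\ref{lem:dim} on $\R^N$
with $H=\Ob_{r-1}$ and $f(u)=E(\bar x+u)$.
\end{proof}

\section{Other conservative schemes}\label{sec:other}

Apart from the inclusion $\ker\Ob_{r-1}\subset\Nul$, the proof of (a)--(d)
uses only linearity, conservation, and translation invariance. To make use of
this, let $A=a(S)$, where $a$ is a real polynomial with $a(1)=1$. Write
$1-a(z)=(1-z)b(z)$. Then $A=I-(I-S)b(S)$ is in flux form, with parent outflows
\[
  \Phi_{K,t}=\bigl(b(S)A^tx\bigr)_{Kr+r-1}.
\]
The upwind scheme is the case $b=\lambda$.

\begin{proposition}[Schemes with distinct eigenvalues]\label{prop:other}
If $a$ takes distinct values at the $N$th roots of unity, then
Theorem~\ref{thm:main}\textup{(a)--(d)} holds for $A=a(S)$ and these outflows.
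\end{proposition}

\begin{proof}
Proposition~\ref{prop:flux} holds by the same telescoping, and $\Nul$ is still
$A$-invariant. It remains to show that $\Ob_{r-1}x=0$ implies $x\in\Nul$.
Expand $x=\sum_{z^N=1}c_zv_z$, where $(v_z)_i=z^{-i}$. We have
\[
  Av_z=a(z)v_z,\qquad (Rv_z)_K=g(z)z^{-rK},\qquad
  g(z)=\frac1r\sum_{j=0}^{r-1}z^{-j}.
\]
The vectors $(\omega^{-K})_K$ with $\omega^P=1$ are independent. So for each
such $\omega$,
\[
  \sum_{z^r=\omega}c_z\,g(z)\,a(z)^t=0,\qquad t=0,\ldots,r-1 .
\]
This Vandermonde system has $r$ distinct nodes, so $c_zg(z)=0$ for all $z$.
Now $g(z)=0$ only when $z^r=1$ and $z\ne1$. The corresponding $v_z$ are
$r$-periodic and sum to zero over a period. Hence $x\in\Nul$.
\end{proof}

For example, the Lax--Wendroff step \cite{LaxWendroff} is
\[
  A=(1-\lambda^2)I+\tfrac12\lambda(1+\lambda)S
    -\tfrac12\lambda(1-\lambda)S^{N-1}.
\]
Its eigenvalue at the $N$th root of unity $z=e^{\mathrm i\theta}$ is
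$1-\lambda^2+\lambda^2\cos\theta+\mathrm i\lambda\sin\theta$. For
$0<\lambda\le1$ this number determines $z$, so
Proposition~\ref{prop:other} applies.

\section{Discussion}\label{sec:discussion}

Table~\ref{tab:compare} sets the two proofs side by side. The original proof
uses a separate construction for each assertion. Here one calculation at the
single horizon $r-1$ serves for all of them. That horizon is the easiest to
analyze because the shifted parents then run through every window of length
$r$, and the parent boundaries no longer matter.

\begin{table}[htbp]
\centering
\small
\caption{Steps in the two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Assertion & Proof in \cite{PCD} & Present proof\\
\midrule
Rank, upper bound & layer-difference formula, saturation
  & nullity $r-1$ and one row count\\
Rank, lower bound & block-triangular minor & the same count\\
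Centralized bound & invariance of domain & invariance of domain\\
Local bound & $q$-parameter family, layerwise injectivity
  & symmetry and Lemma~\ref{lem:dim}\\
Centralized attainment & flux balance, recurrence of order $r$
  & equation \eqref{eq:kernels}\\
Local attainment & triangular collar-to-queue map & consequence of (d)\\
\bottomrule
\end{tabular}
\end{table}

The topological input common to both proofs cannot be dropped. Suppose that
$\R^k$ injected continuously into $\R^d$ with $d<k$. Composing this injection
with the anchored queue for $P=2$, $r=k+1$, and $L=k$ would contradict (b).
The theorem therefore implies the one topological fact that we use.

\subsection{Limitations and future work}

The count shows that the decoder and the autonomous update exist, but it does
not display their coefficients. The recurrence in \cite{PCD} remains useful
for implementing them. The conditioning and dissipative-decay theorems of
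\cite{PCD} are separate results and are not reproved here.

The argument also relies on linearity and on a uniform periodic grid. These
make $\Nul$ invisible and the parents interchangeable. We make no claim for
nonlinear fluxes, nonuniform grids, or physical boundaries. For linear
problems of the last two kinds, a natural first step would be to find the
invisible subspace and test whether the row count is still exact.

\section{Conclusions}\label{sec:conclusions}

For first-order upwind with forward Euler on a uniform periodic grid,
conservation allows at most $P-1$ new coordinates per step, and only $r-1$
directions remain hidden after $r-1$ steps. These two facts force the rank
$P+(P-1)\min\{L,r-1\}$ at every horizon. The sharp memory bounds for
continuous centralized and product-local encoders on open sets then follow
from translation symmetry and invariance of domain.

\end{document}
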